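# Stable adaptive control with optimally few rejections

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learning algorithm can be used safely on a linear system if a monitor screens the controllers it proposes. Ng and Kim gave a monitor that makes the system stable whatever the learner does. Stability can also be had by rejecting everything, however, and their monitor can reject forever where finitely many rejections would have sufficed. We give a monitor that is stable for an arbitrary learner and whose rejections are within a fixed factor of the fewest possible in hindsight. The benchmark is the best sequence of decisions that amplifies disturbances by at most $\gamma$. Our amplification can be made arbitrarily close to $\gamma^2-\gamma+1$, and we prove that below this value no finite factor is possible. We then determine the best factor. It is $(1+o(1))\gamma\ln\gamma$ for deterministic monitors, and $\Theta(\gamma)$ for randomized monitors facing proposals that do not depend on their coins.

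## 1 Introduction

A learning algorithm that retunes a controller during operation can destabilize the plant, even when every controller it proposes is stable by itself. Ng and Kim [12] addressed this with a monitor that either accepts each proposed gain matrix or keeps the current one. Their main result (Theorem 3.4 of [12]) is that the monitored system is bounded-input bounded-output stable for every learner with bounded outputs. But the learner was installed to be followed, so we also want to know that it is overruled only about as often as safety requires. On this question [12] offers a partial converse, stated without proof, for learners that move slowly among stable gains.

There are by now many other ways to supervise an untrusted controller. Dwell-time rules limit how often it may change [7, 10], and small-gain rules admit an update when the state is small enough [13]. Other schemes fall back on a trusted controller [14, 9] or mix with one [8]. Among these, Lu and Mo [9] bound the probability of an intervention, for a stabilizing gain under gaussian noise. Predictive safety filters [15] minimize the intervention at the current step. Doing so can be costly later, which has motivated filters that learn the future cost of intervening [1]. Cumulative interference has also been studied for finite-state specifications, in shield synthesis [4, 2] and in the streaming repair of regular languages [3]. To our knowledge, no earlier stability monitor bounds its rejections, on arbitrary proposals, in terms of the number needed in hindsight.

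In this paper we prove such a bound in the model of [12], together with matching lower bounds. The stability guarantee also becomes stronger: it needs no bound on the learner's outputs, and its constant depends only on the monitor's parameters. The look-ahead in our test, which asks what would happen if a proposal were kept forever, comes from [12]. Pausing after a violation is a familiar device [4, 9], and charging each phase to the offline optimum is standard in the analysis of paging [5]. The main new ingredients are a randomized restart rule, which removes the factor $\ln\gamma$, and a five-dimensional example showing that no deterministic monitor can remove it.

## 2 Preliminaries

We consider a known linear system with state $x_t\in\mathbb R^n$ and $x_0=0$:

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=K_tx_t. \tag{1}$$

An initial gain $K_0$ is given. At each time $t\ge1$ a learner proposes $\hat K_t$, which may depend on the past in any way. A **monitor** then chooses $K_t\in\{\hat K_t,K_{t-1}\}$ without seeing $w_t$. We write

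$$D_t=A+BK_t,\qquad \hat D_t=A+B\hat K_t,\qquad \Phi(t,s)=D_{t-1}\cdots D_s.$$

Empty products equal $I$. Vectors carry the Euclidean norm, and $\|M\|$ is the largest singular value of $M$.

### 2.1 Stability

**Definition.** A monitor has **amplification** at most $\Gamma$ if $\sup_t\|x_t\|\le\Gamma\sup_t\|w_t\|$ for every learner and every disturbance sequence.

Finite amplification implies bounded-input bounded-output (BIBO) stability, with a constant that is the same for all learners.

We need the same notion for a finite sequence of dynamics matrices $E=(E_1,\dots,E_k)$, which we call a **word**. The learner can repeat the current gain forever, and then the monitor has no choice. We therefore extend each word by setting $E_j=E_k$ for $j>k$. Let $g(E)$ be the supremum of $\|z_j\|$ over all $j\ge0$ and all trajectories

$$z_0=w_0,\qquad z_j=E_jz_{j-1}+w_j,\qquad \|w_j\|\le1. \tag{2}$$

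Expanding $v^Tz_j$ and maximizing over each disturbance gives

$$g(E)=\sup_{j\ge0}\ \max_{\|v\|=1}\ \sum_{i=0}^{j}\|(E_j\cdots E_{j-i+1})^Tv\|. \tag{3}$$

Fix a level $\gamma>1$ and put $\rho=1-1/\gamma$. A word is **safe** if each of its nonempty prefixes has $g\le\gamma$. By (3), every contiguous subword of a safe word is safe. We assume that the one-letter word $(D_0)$ is safe. For any stabilizing $K_0$, this holds once $\gamma$ is large enough.

### 2.2 Rejections

Let $R(T)$ be the number of times $t\le T$ with $K_t\ne\hat K_t$. For the proposals actually made, let $\mathrm{OPT}(T)$ be the least value of this count over all sequences of accept/reject decisions for which $(D_1,\dots,D_T)$ is safe. These decisions may use hindsight.

Any monitor that decides from the proposals alone and has amplification at most $\gamma$ produces safe words, so it rejects at least $\mathrm{OPT}(T)$ times. A bound in terms of $\mathrm{OPT}$ is thus a comparison with all such monitors at once. On proposals obeying the bound assumed in [12], this includes the monitor of [12] with any parameters for which it guarantees $\gamma$.

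**Definition.** A monitor is **$c$-competitive** if there is a constant $c_0$ such that $\mathbb E R(T)\le c\cdot\mathrm{OPT}(T)+c_0$ for all $T$ and all fixed sequences of proposals and of disturbances $\|w_t\|\le1$. The expectation is over the monitor's coins, if it has any.

The natural monitors are not competitive for any $c$. Take $n=2$, $A=K_0=0$, $B=I$, and

$$V=\begin{bmatrix}0&0\\ \gamma-1&0\end{bmatrix}. \tag{4}$$

Since $V^2=0$, every word $(0,\dots,0,V,\dots,V)$ is safe. So if the learner proposes a matrix $\mu I$ finitely often and then proposes $V$ forever, $\mathrm{OPT}(T)$ stays bounded.

Now let $\gamma>2$. The monitor of [12] has parameters $N,\epsilon$ and requires products of $N$ consecutive dynamics matrices to have norm at most $1-\epsilon$. Choose $\mu>0$ with $(1-\epsilon)/(\gamma-1)<\mu^N<1-\epsilon$. That monitor accepts $N$ proposals of $\mu I$. It then rejects $V$ forever, because $\|\mu^{N-1}V\|>1-\epsilon$.

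The least restrictive monitor at a level $\Gamma>1$, which accepts whenever the resulting word has $g\le\Gamma$, fails in the same way after a long stretch with $\mu=1-1/\Gamma$. A minimum dwell time fails on a learner that alternates between two harmless gains.

## 3 Checking for stability with few rejections

The example shows that a monitor must keep some margin in reserve, and must rebuild it after trouble. The next proposition says how quickly this can be done. It is a quantitative form of the classical fact that summable responses decay exponentially (compare [6]).

**Proposition 3.1:** *If $g(E)\le\gamma$, then for all $0\le k\le j$ and all $v$,*

$$\sum_{i=k}^{j}\|(E_j\cdots E_{j-i+1})^Tv\|\le\gamma\rho^k\|v\|. \tag{5}$$

*In particular, a product of $k\ge1$ consecutive letters of the extended word has norm at most $\gamma\rho^k\le\gamma-1$.*

**Proof.** Let $v_i=(E_j\cdots E_{j-i+1})^Tv$ and $S_k=\sum_{i=k}^j\|v_i\|$. Applying (3) at index $j-k$ to the vector $v_k$ gives $S_k\le\gamma\|v_k\|$. Hence $S_0\le\gamma\|v\|$ and $S_{k+1}=S_k-\|v_k\|\le\rho S_k$. □

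Note that (5) gives a whole sum of products the same bound that it gives a single product. An adversary can therefore make one starting time bad, but it cannot make all starting times bad. This suggests resuming at a random time after each interruption.

Our algorithm has parameters $\delta>0$ and $p\in(0,1]$, and we set $m=\lceil2\gamma\rceil$. It keeps a word $W$ of recent *proposals*, accepted or not. It also keeps a matrix $Y$ that measures what remains of old disturbances.

1. Initialization: Let $W$ be empty, let $Y=0$, and set the mode to FOLLOW.
2. For $t=1,2,\dots$

   (a) Receive $\hat K_t$.

   (b) If $g(W,\hat D_t)\le\gamma$, append $\hat D_t$ to $W$. Otherwise raise an **alarm**: empty $W$ and set the mode to HOLD.

   (c) If the mode is HOLD, $W$ has at least $m$ letters, and $\|Y\|\le\delta^2$, toss a coin with success probability $p$. On success, **restart**: set the mode to FOLLOW and replace $Y$ by $2(Y+I)$.

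   (d) In mode FOLLOW, set $K_t=\hat K_t$. In mode HOLD, set $K_t=K_{t-1}$. Then replace $Y$ by $D_tYD_t^T$.

Let $Y_t$ be the value of $Y$ at the beginning of step $t$. If $\tau_1>\tau_2>\cdots$ are the restarts before time $t$, then by induction

$$Y_t=\sum_{k\ge1}2^k\,\Phi(t,\tau_k)\Phi(t,\tau_k)^T. \tag{6}$$

The restarts divide time into **runs**. The first run begins at time 1, and each later run begins at a restart. During a run, the algorithm accepts a contiguous subword of $W$ and then, after an alarm, repeats its last letter. So the matrices applied up to any time in a run are an initial segment of an extended safe word, and Proposition 3.1 applies to them. (If there is an alarm at time 1, the word for the first run is $(D_0)$.)

**Lemma 3.2:** *The number $\nu(T)$ of alarms up to time $T$ is at most $\mathrm{OPT}(T)$.*

**Proof.** Let $t_1<t_2<\cdots$ be the alarms, and let $t_0=0$. The word $(\hat D_{t_{i-1}+1},\dots,\hat D_{t_i})$ is not safe, so it is not a contiguous subword of any safe word. Every safe sequence of decisions therefore has a rejection in each of the disjoint intervals $(t_{i-1},t_i]$. □

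**Lemma 3.3:** *If $\|w_s\|\le1$ for all $s$, then $\|x_t\|\le(1+\delta)\gamma$ at every restart $t$.*

**Proof.** Group the disturbances by the run in which they enter, counting $w_0$ with the first run. Each group contributes a vector of norm at most $\gamma$ to the state at the end of its run. Hence

$$x_t=\xi_0+\sum_{k\ge1}\Phi(t,\tau_k)\xi_k,\qquad\|\xi_k\|\le\gamma.$$

For a unit vector $v$, Cauchy–Schwarz, (6) and the condition in step (c) give

$$\sum_{k\ge1}\|\Phi(t,\tau_k)^Tv\|\le\Big(\sum_{k\ge1}2^{-k}\Big)^{1/2}(v^TY_tv)^{1/2}\le\delta.$$

Thus $v^Tx_t\le\gamma+\gamma\delta$. □

For the next lemma, fix the proposal sequence. The alarms depend only on the proposals, so they are not random. Call a time **eligible** if there is an alarm at or before it, and the latest such alarm is at least $m$ steps earlier. Let $I_1,I_2,\dots$ be the maximal intervals of eligible times. Let $b_l=1+\max I_l$ be the alarm that ends $I_l$, with $b_l=\infty$ if there is none. Every restart is eligible, each $I_l$ contains at most one restart, and

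$$s-b_{l'}\ge(l-l')m\qquad\text{for }s\in I_l,\ l'<l. \tag{7}$$

**Lemma 3.4:** *Let $p=1/\gamma$ and $t\ge b_l$. Let $F$ be the event that the last restart before $t$ lies in $I_l$. Then*

$$\mathbb E\big[\mathbf 1_F\|Y_t\|^{1/2}\big]\le\sqrt{2\pi n}\,\rho^{\,t-b_l}.$$

**Proof.** For $s\in I_j$ and $t'\ge b_j$, define the nonrandom matrix

$$\Psi(t',s)=\hat D_{b_j-1}^{\,t'-b_j}\,\hat D_{b_j-1}\cdots\hat D_s.$$

It equals $\Phi(t',s)$ whenever $s$ is the last restart before $t'$. The word $(\hat D_s)_{s\in I_j}$ is safe. As $s$ ranges over $I_j$, the matrices $\Psi(t',s)$ are products from its extension, with a common endpoint and with distinct lengths greater than $t'-b_j$. So (5) gives, for every $v$,

$$p\sum_{s\in I_j}\|\Psi(t',s)^Tv\|\le\rho^{\,t'-b_j}\|v\|. \tag{8}$$

We may toss one independent coin for each time in advance. Any $k$ specified times can all be restarts only if their coins all succeed, which has probability $p^k$. Counting a term as zero when $\tau_k$ does not exist, we obtain

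$$\mathbb E\big[\mathbf 1_F\|\Phi(t,\tau_k)^Tv\|\big]\le\sum_{s_1,\dots,s_k}p^k\,\|\Psi(s_{k-1},s_k)^T\cdots\Psi(s_1,s_2)^T\Psi(t,s_1)^Tv\|. \tag{9}$$

The sum is over all $s_i\in I_{l_i}$ with $l=l_1>\dots>l_k$.

For $k\ge2$, fix $s_1,\dots,s_{k-1}$ and sum over $s_k$. By (8) and (7), this removes one factor $p$ and the leftmost matrix, at the price of a factor

$$\sum_{d\ge1}\rho^{dm}\le\frac1{e^2-1}<\frac16.$$

Repeat this for $s_{k-1},\dots,s_2$, and then apply (8) to $s_1$. This bounds (9) by $6^{1-k}\rho^{\,t-b_l}\|v\|$. Now (6) and the subadditivity of the square root give

$$\mathbb E\big[\mathbf 1_F(v^TY_tv)^{1/2}\big]\le\sum_{k\ge1}2^{k/2}6^{1-k}\rho^{\,t-b_l}\|v\|\le2\rho^{\,t-b_l}\|v\|.$$

Finally, average over an independent standard gaussian vector $v$. On the right, $\mathbb E_v\|v\|\le\sqrt n$. On the left, projecting $v$ on a top eigenvector of $Y_t$ shows that $\mathbb E_v(v^TY_tv)^{1/2}\ge\sqrt{2/\pi}\,\|Y_t\|^{1/2}$. □

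**Theorem 3.5:** *Let the algorithm monitor an arbitrary learner, whose proposals need not be bounded.*

*(i) For every $p$ and every outcome of the coins, the system is BIBO stable, with*

$$\sup_t\|x_t\|\le\big(1+(1+\delta)\gamma(\gamma-1)\big)\sup_t\|w_t\|.$$

*(ii) If $p=1$, then for all $T$,*

$$R(T)\le\gamma\big(\ln\gamma+\ln(1+1/\delta)+4\big)\,\mathrm{OPT}(T).$$

*(iii) If $p=1/\gamma$, then for every fixed proposal sequence and all $T$,*

$$\mathbb ER(T)\le\gamma\big(\ln(1+\sqrt n/\delta)+6\big)\,\mathrm{OPT}(T).$$

**Proof.** (i) For the realized matrices $D_t$, the states are linear in the disturbances, so we may take $\|w_t\|\le1$. Put $r=(1+\delta)\gamma$. Every run begins at a time $s$ with $\|x_s\|\le r$, either by Lemma 3.3 or because $x_1=w_0$. Write $x_s=z+z'$ with $\|z\|\le1$ and $\|z'\|\le r-1$.

Let $t>s$ be any time up to and including the next restart. By (2), the vector $z$ and the new disturbances together contribute at most $\gamma$ to $\|x_t\|$. By Proposition 3.1, $z'$ contributes at most $(\gamma-1)(r-1)$. The total is $1+r(\gamma-1)$.

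For the other two parts, observe that rejections occur only in mode HOLD, for one of three reasons:

1. The word $W$ has fewer than $m$ letters.
2. We have $\|Y_t\|>\delta^2$.
3. A coin was tossed and failed.

The first reason accounts for at most $m\le2\gamma+1$ steps per alarm. By Lemma 3.2, it is enough to bound the other two per alarm as well.

(ii) No coin fails, and $Y=0$ throughout the first run. In a run beginning with a restart at $s$, Proposition 3.1 gives, for $t>s$,

$$\|Y_t\|^{1/2}\le\sqrt{2(1+\delta^2)}\,\gamma\rho^{\,t-s}\le\sqrt2(1+\delta)\gamma e^{-(t-s)/\gamma}.$$

So the second reason applies at most $\gamma\ln(\sqrt2\gamma(1+1/\delta))$ times in the run. A run containing a rejection by time $T$ also contains an alarm by time $T$. Adding $m\le3\gamma$ proves the claim.

(iii) At most $\nu(T)$ of the intervals $I_l$ meet $[1,T]$. In each of them, tossing stops at the first success, so the expected number of failed tosses is at most $(1-p)/p=\gamma-1$.

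Suppose the second reason applies at a time $t\le T$. Then $Y_t\neq0$, so there is a last restart before $t$, say in $I_l$. Since the mode is HOLD, we have $t\ge b_l$. Charge this step to $I_l$.

Let $C=e(1+\sqrt n/\delta)$, which exceeds both $1$ and $\sqrt{2\pi n}/\delta$. By Lemma 3.4 and Markov's inequality, the expected charge to $I_l$ is at most

$$\sum_{k\ge0}\min\{1,C\rho^k\}\le\lceil\gamma\ln C\rceil+\gamma\le\gamma\ln(1+\sqrt n/\delta)+2\gamma+1.$$

The three contributions sum to at most $\gamma\ln(1+\sqrt n/\delta)+5\gamma+1$ per alarm. □

The bounds have no additive term. A learner whose proposals are safe is thus never overruled, however fast it switches. Parts (i) and (ii) do not involve the dimension. In part (iii), taking $\delta=\sqrt n$ gives a factor of at most $7\gamma$ in every dimension, with amplification at most $(1+\sqrt n)\gamma^2$.

By conditioning, (iii) also covers random proposals that are independent of the coins. An example is a learner that works from the reconstructed disturbances $x_{t+1}-Ax_t-Bu_t$, when these are exogenous.

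Step (b) refers to an infinite supremum, but a finite test does nearly as well.

**Proposition 3.6:** *There is a version of the algorithm in which each step requires $O(h)$ semidefinite programs of order at most $nh$, solved to constant relative accuracy, where $h=\lceil\gamma\ln(100\gamma)\rceil$. It satisfies Theorem 3.5 with $1.3\gamma$ in place of $\gamma$ in $m$, $p$ and the constants, while $\mathrm{OPT}$ is still defined at level $\gamma$.*

**Proof.** Let $E=(W,\hat D_t)$ have length $k$, and put $M_{j,i}=E_j\cdots E_{j-i+1}$. Define

$$\mu_j=\max_{\|v\|=1}\sum_{i=0}^{\min(j,h-1)}\|M_{j,i}^Tv\|.$$

Let $M$ be the block row formed by these $M_{j,i}$. Then $\mu_j^2$ is the maximum of $w^TM^TMw$ over block vectors with $\|w_i\|\le1$. Let $\bar\mu_j^2$ be the maximum of $\operatorname{tr}(M^TMX)$ over all $X\succeq0$ whose diagonal blocks have trace at most 1.

Nesterov's $\pi/2$ bound [11] gives $\mu_j\le\bar\mu_j\le\sqrt{\pi/2}\,\mu_j$. Indeed, for feasible $X$ and $\zeta\sim\mathrm{Normal}(0,X)$, the vector with coordinates $\sqrt{X_{aa}}\operatorname{sign}\zeta_a$ is feasible. By the arcsine formula and the Schur product theorem, its second moment matrix dominates $(2/\pi)X$.

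For $j=k,\dots,k+h-1$, we test that $\bar\mu_j\le1.26\gamma$ and, if $j\ge h$, that $\|M_{j,h}\|\le1/50$. A safe word passes with room for numerical error, since $\sqrt{\pi/2}<1.254$ and $\gamma\rho^h\le1/100$. So Lemma 3.2 still holds.

Conversely, suppose the word passes. The inequalities for $1\le j<k$ were checked at earlier steps, and those for $j>k+h-1$ coincide with those for $j=k+h-1$. Splitting the sum in (3) into groups of $h$ terms gives

$$g(E)\le1.26\gamma\sum_{i\ge0}50^{-i}<1.3\gamma.$$

Thus $W$ is always safe at level $1.3\gamma$, which is all that the remaining proofs use. Only the last $h$ letters of $W$ need to be stored. □

We now state a converse. It applies to all monitors, including those that observe the state and have unlimited computing power. Each example uses finitely many gains, so it also meets the boundedness assumption of [12]. We say that a monitor **keeps the state bounded** if $\sup_t\|x_t\|<\infty$ almost surely for all fixed bounded sequences of proposals and disturbances.

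**Theorem 3.7:** *Each of the following holds for a system with $A=0$, $B=I$ and a suitable $K_0$ with $g(D_0)\le\gamma$.*

*(i) For $n=2$ and $\gamma>1$, no monitor whose amplification is almost surely at most some $\Gamma<\gamma^2-\gamma+1$ is $c$-competitive for any $c$.*

*(ii) For $n=5$ and large $\gamma$, every deterministic $c$-competitive monitor that keeps the state bounded has $c\ge\gamma(\ln\gamma-O(\ln\ln\gamma))$.*

*(iii) For $n=2$ and $\gamma\ge100$, every randomized $c$-competitive monitor that keeps the state bounded has $c\ge\gamma/100$.*

As $\delta\to0$, the amplification in Theorem 3.5 tends to the threshold in (i). For fixed $\delta$, part (ii) matches our deterministic factor, including its leading constant. Parts (ii) and (iii) hold however large an amplification the monitor is allowed.

## 4 Examples

We prove Theorem 3.7 by analyzing three examples. In all of them $D_t=K_t$, so we speak of proposing dynamics matrices directly.

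### 4.1 The amplification threshold

Let $D_0=0$ and $w_t=e_1$ for all $t$. Suppose a competitive monitor has amplification at most $\Gamma<1+\gamma(\gamma-1)$.

First let the learner propose $\rho I$ forever. Then $\mathrm{OPT}=0$, so the monitor almost surely accepts at some time. From then on $x_t=\alpha_te_1$, with $\alpha_t$ increasing to $\gamma$. We can therefore choose $T_0$ so that, with probability at least $1/2$,

$$D_{T_0-1}=\rho I\quad\text{and}\quad1+(\gamma-1)\alpha_{T_0}>\Gamma. \tag{10}$$

Now change all proposals from time $T_0$ on to the matrix $V$ of (4). Suppose that for some $t\ge T_0$, with positive probability, (10) holds and $V$ is first accepted at time $t$. Replacing $w_t$ by $e_2$ does not affect that decision, and it gives $\|x_{t+1}\|=1+(\gamma-1)\alpha_t>\Gamma$. This is a contradiction.

So on the event (10) the monitor almost surely rejects $V$ forever, and $\mathbb ER(T)\ge(T-T_0)/2$. On the other hand, rejecting every $\rho I$ and accepting every $V$ is safe, so $\mathrm{OPT}(T)\le T_0$. This proves (i). □

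### 4.2 Deterministic monitors

The idea is to store a signal that decays at rate about $1/\gamma$. One rejection made with hindsight clears a coordinate that the monitor has left occupied. The learner then uses that coordinate to multiply the monitor's signal by nearly $\gamma$.

Let

$$\theta=\frac1{\ln\gamma},\qquad G=\frac{\gamma}{1+2\theta},\qquad\lambda=1-\frac{1+\theta}{G},\qquad a=\theta G,$$

so that $\lambda G+\theta+1=G$. Name the standard basis vectors of $\mathbb R^5$ as $e_1,e_2,q_1,q_2,y$. For $r,i\in\{1,2\}$, write $\bar r=3-r$ and $\bar\imath=3-i$. Put $\Pi=e_1e_1^T+e_2e_2^T$ and

$$\begin{aligned}
M_{r,i}&=\lambda(e_r+\theta q_i)e_r^T,\\
P_{r,i}&=(e_r+\theta q_{\bar\imath})(\lambda e_r+\theta q_i)^T+a\,yq_i^T,\\
S_r&=\lambda\Pi+\theta e_{\bar r}y^T.
\end{aligned}$$

Take $D_0=\lambda e_1e_1^T$, which has $g(D_0)\le1/(1-\lambda)\le\gamma$. Let $w_0=e_1$, and let all later disturbances be zero. The learner begins in stage 1 with $r=1$.

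1. Propose $M_{r,1}$ and $M_{r,2}$ alternately until one of them, $M_{r,i}$, is accepted. Go to stage 2.
2. Propose $P_{r,i}$ until it is accepted. Go to stage 3.
3. Propose $S_r$ once. If it is rejected, replace $i$ by $\bar\imath$ and go to stage 2. If it is accepted, replace $r$ by $\bar r$ and go to stage 1.

Because the monitor is deterministic, this defines a fixed sequence of proposals. Let $n_M,n_P,n_S$ count the acceptances in the three stages up to time $T$. Then $n_S\le n_P$ and $n_M\le n_S+1$. Each proposal differs from the matrix the monitor currently holds, so

$$R(T)\ge T-3n_P-1. \tag{11}$$

**The monitor can seldom accept.** Let $X_t=e_r^Tx_t$, using the value of $r$ at the beginning of step $t$. All matrices and states are entrywise nonnegative. Each step other than an acceptance of $S_r$ multiplies $X_t$ by at least $\lambda$.

In stage 2, the last matrix applied is $M_{r,i}$ or $P_{r,\bar\imath}$, so $q_i^Tx_t=\theta X_t$. Accepting $P_{r,i}$ therefore gives

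$$X_{t+1}=(\lambda+\theta^2)X_t\ge\lambda(1+\theta^2)X_t,\qquad y^Tx_{t+1}=a\theta X_t\ge a\theta X_{t+1}/2.$$

If $S_r$ is accepted next, then $X_{t+2}\ge(a\theta^2/2)X_{t+1}$. Since $X_1=1$, it follows that

$$X_{T+1}\ge\lambda^T(1+\theta^2)^{n_P}(a\theta^2/2)^{n_S}.$$

The state is bounded, and $a\theta^2/2>1$ for large $\gamma$. Writing $\eta=\ln(1/\lambda)$, we conclude that as $T\to\infty$,

$$n_P\le\frac{\eta T}{\ln(1+\theta^2)}+O(1),\qquad n_S\le\frac{\eta T}{\ln(a\theta^2/2)}+O(1). \tag{12}$$

**Few rejections are needed in hindsight.** Reject the stage 1 proposals that the monitor accepted, and accept all other proposals. Every prefix of the resulting word, extended by repeating its last letter, has two properties.

- Each $P_{r,i}$ is preceded by one of $P_{r,i}$, $M_{r,\bar\imath}$, $S_1$, $S_2$, $D_0$. All of these have a zero $q_i$ row.
- Each $S_r$ is preceded either by some $P_{r,i}$, which has a zero $e_{\bar r}$ row, or by $S_r$, which has a zero $y$ row.

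We show by induction that every trajectory (2) of such a word satisfies

$$|e_1^Tz_j|\le G,\qquad|e_2^Tz_j|\le G,\qquad\|\Pi z_j\|\le G+\theta a,\qquad\|z_j\|\le\gamma.$$

This is clear for $j=0$. For $j\ge1$ there are three cases.

Suppose $E_j$ is $D_0$, $M_{r,i}$ or $P_{r,i}$. In the last case $|q_i^Tz_{j-1}|\le1$, by the first property. So $E_jz_{j-1}=\alpha(e+\theta q)+\beta y$, where $e\in\{e_1,e_2\}$, $q\in\{0,q_1,q_2\}$, $|\alpha|\le\lambda G+\theta=G-1$ and $|\beta|\le a$. Hence

$$\|\Pi z_j\|\le G,\qquad|y^Tz_j|\le a+1,\qquad\|z_j\|\le(1+\theta)G+a=\gamma.$$

Suppose $E_j=S_r$ follows some $P_{r,i}$. The bounds just displayed hold for $z_{j-1}$, and $|e_{\bar r}^Tz_{j-1}|\le1$. So $|e_r^Tz_j|\le\lambda G+1\le G$, and $|e_{\bar r}^Tz_j|\le2+\theta(a+1)\le G$ for large $\gamma$. Moreover,

$$\|z_j\|\le\lambda G+\theta(a+1)+1=G+\theta a\le\gamma.$$

Suppose $E_j=S_r$ follows $S_r$. Then $|y^Tz_{j-1}|\le1$. The first two coordinates of $z_j$ are at most $\lambda G+\theta+1=G$ in absolute value, and

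$$\|z_j\|\le\lambda(G+\theta a)+\theta+1\le G+\theta a.$$

This completes the induction. The word is therefore safe, and $\mathrm{OPT}(T)\le n_M\le n_S+1$.

Combining this with (11) and (12), and letting $T\to\infty$, gives

$$c\ge\Big(1-\frac{3\eta}{\ln(1+\theta^2)}\Big)\frac{\ln(a\theta^2/2)}{\eta}.$$

Here $\eta=(1+O(\theta))/\gamma$ and $\ln(a\theta^2/2)=\ln\gamma-O(\ln\ln\gamma)$, while the factor in parentheses is $1-O(\ln^2\gamma/\gamma)$. This proves (ii). □

### 4.3 Randomized monitors

Let $\lambda=1-4/\gamma$ and $L=\lfloor\gamma/20\rfloor-2$. For a sign $s=\pm1$, define

$$v_s=\begin{bmatrix}1\\ s\end{bmatrix},\qquad M_s=\lambda v_s\begin{bmatrix}1&0\end{bmatrix},\qquad Q_s=\lambda v_s\begin{bmatrix}2&-s\end{bmatrix}.$$

We say that $M_s$ and $Q_s$ have sign $s$. They satisfy

$$M_sv_{\pm}=Q_sv_s=\lambda v_s,\qquad Q_sv_{-s}=3\lambda v_s.$$

Take $D_0=M_+$ and $w_0=v_+/\sqrt2$, with no later disturbances. The proposals come in blocks of length $L+2$. Each block consists of $M_+$, then $M_-$, then $L$ copies of $Q_s$, where $s$ is a new independent uniform sign. We consider the first $J$ blocks.

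With hindsight, reject $M_-$ in the blocks with $s=+1$, and accept everything else. Then $Q_s$ always follows a matrix of sign $s$, also in the extension of any prefix. So each trajectory (2) has the form $z_j=\alpha_jv_{\pm}+w_j$, where $\alpha_0=0$ and $|\alpha_j|\le\lambda(|\alpha_{j-1}|+\sqrt5)$. This gives

$$\|z_j\|\le1+\frac{\sqrt{10}\,\lambda}{1-\lambda}\le\gamma.$$

Hence these decisions are safe, and $\mathbb E\,\mathrm{OPT}\le J/2$. The same calculation shows that $g(D_0)\le\gamma$.

The monitor's state is always a positive multiple of $v_{s'}$, where $s'$ is the sign of the matrix it holds. After the first two steps of a block, the sign $s$ has not yet been revealed, so $s'=-s$ with conditional probability $1/2$. Almost surely this happens in $J/2+o(J)$ blocks. In each of them, the monitor either rejects $L$ times or incurs an extra factor of 3 in the norm of its state.

Apart from these factors, each block multiplies the norm by $\lambda^{L+2}\ge e^{-1/4}$, since $\ln(1/\lambda)\le5/\gamma$. A bounded state therefore allows at most $J/4+O(1)$ factors of 3. It follows that $\liminf_J R/J\ge L/4$ almost surely, and by Fatou's lemma $\liminf_J\mathbb ER/J\ge L/4$.

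Averaging the definition of competitiveness over the signs, as in Yao's principle [5], gives $\mathbb ER\le cJ/2+c_0$. Thus $c\ge L/2\ge\gamma/100$, which proves (iii). □

## 5 Discussion

Our algorithm looks only at closed-loop matrices. It therefore applies unchanged when the state is augmented with that of an observer and the learner proposes both control and filter gains, as in the aircraft example of [12].

The results assume a known linear model. The lower bounds are worst cases over systems, and they rely on the rule of [12] that a rejection keeps the current gain. A monitor allowed to substitute a gain of its own may do better. We have also not settled whether a finite factor is possible at amplification exactly $\gamma^2-\gamma+1$, or whether the factor $O(\gamma)$ can be attained with amplification independent of the dimension.

## References

[1] J. Autenrieb, M. Spiller, D. Silvestre, N. Cho, and J. J. Choi. Non-myopic safety filtering with learned intervention cost-to-go. arXiv:2611.21036, 2026.

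[2] G. Avni, R. Bloem, K. Chatterjee, T. A. Henzinger, B. Könighofer, and S. Pranger. Run-time optimization for learned controllers through quantitative games. In *Proc. CAV*, 2019.

[3] M. Benedikt, G. Puppis, and C. Riveros. Regular repair of specifications. In *Proc. LICS*, 2011.

[4] R. Bloem, B. Könighofer, R. Könighofer, and C. Wang. Shield synthesis: Runtime enforcement for reactive systems. In *Proc. TACAS*, 2015.

[5] A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[6] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3, 1972.

[7] J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. In *Proc. IEEE Conf. Decision and Control*, 1999.

[8] T. Li, R. Yang, G. Qu, Y. Lin, S. Low, and A. Wierman. Equipping black-box policies with model-based advice for stable nonlinear control. arXiv:2206.01341, 2022.

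[9] Y. Lu and Y. Mo. Ensuring the safety of uncertified linear state-feedback controllers via switching. arXiv:2205.08817, 2022.

[10] M. Nakamura, K. Ito, and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.

[11] Yu. Nesterov. Global quadratic optimization via conic relaxation. CORE discussion paper, 1998.

[12] A. Y. Ng and H. J. Kim. Stable adaptive control with online learning. In *Advances in Neural Information Processing Systems 17*, pages 977–984, 2004.

[13] D. Saccani, L. Furieri, and G. Ferrari-Trecate. Stability-preserving online adaptation of neural closed-loop maps. arXiv:2603.22469, 2026.

[14] L. Sha. Using simplicity to control complexity. *IEEE Software*, 18(4), 2001.

[15] K. P. Wabersich and M. N. Zeilinger. Linear model predictive safety certification for learning-based control. In *Proc. IEEE Conf. Decision and Control*, 2018.
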